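# A Liouville Theorem for Accelerated Multiple Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the A-MWGraD flow of Nguyen et al. (2026), a Nesterov-type dynamics for multi-objective optimization over probability distributions. They construct global solutions in the Gaussian family and state an $\mathcal O(1/t^2)$ rate for geodesically convex objectives, assuming that a smooth solution exists. We show that outside the Gaussian family this assumption can fail for *every* non-optimal initialization. For two explicit entropy-regularized logistic objectives on the line, a bounded positive density with finite variance generates a global classical solution if and only if it is already Pareto optimal. The same holds for the single-objective accelerated flow and a broad class of log-concave targets with exponential tails. These results need no smallness or localization of the data and no growth condition on the solution. The proof shows that the absence of shocks forces the energy to decay faster than every power of $t$, while the damping $\alpha/t$ can remove it only polynomially.

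## 1. Introduction

We consider the simultaneous minimization of $K$ free energies
$$F_k(\rho)=\int f_k\,d\rho+\int\log\rho\,d\rho,\qquad k\in[K],$$
over the space $\mathcal P_2$ of distributions with finite second moment. When $e^{-f_k}$ is integrable, $F_k$ is a Kullback–Leibler (KL) divergence up to a constant, and the problem is known as multi-target sampling. Nguyen et al. (2026) proposed the A-MWGraD flow for this task. They solve it globally for Gaussian data and targets (their Theorem 3.6), and state accelerated rates for general convex objectives (their Theorem 3.7). The rate argument differentiates a Lyapunov functional along a smooth solution, whose existence beyond the Gaussian family is not established.

Such regularity is also assumed in the single-objective analyses of Taghvaei and Mehta (2019) and Wang and Li (2022). More recent work obtains weak solutions from a variational scheme under assumptions on its iterates (Lee and Nitanda, 2026), or replaces the flow by a proximal method (Nguyen, 2026).

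The flow is a damped isothermal Euler system. Euler systems can form shocks (Lax, 1964; Sideris, 1985), also under time-dependent damping (Hou and Yin, 2016; Sugiyama, 2017). Those results concern particular classes of data. In the other direction, damping $\alpha/(1+t)$ with $\alpha>2$ keeps small one-dimensional perturbations of a constant state smooth (Pan, 2016), and isothermal gases have explicit global Gaussian solutions (Carles et al., 2018).

This suggests a modest question: *does every smooth convex problem have at least one non-optimal initialization from which the accelerated flow stays smooth?* We show that it does not. We make three contributions.

1. We give two analytic convex potentials for which **every global classical solution of the A-MWGraD flow is stationary** (Corollary 3.3). For this problem the accelerated rate has no nontrivial classical solution to apply to.
2. We prove the same for **every single log-concave target on the line whose potential has exponentially decaying curvature** and a bounded third derivative (Theorem 3.2). The theorem also covers a family of distinct normalizable targets near the Pareto set. To our knowledge, these are the first results excluding all non-optimal initializations for an accelerated KL flow.
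3. We give **a proof that does not locate a shock**. It turns classical regularity into a decay rate that the energy identity forbids.

## 2. Preliminaries

### 2.1 The A-MWGraD Flow

With damping $\alpha_t=\alpha/t$, $\alpha\ge3$, and $\Phi_0=0$, the flow is
$$\partial_t\rho+\nabla\cdot(\rho\nabla\Phi)=0,\qquad \partial_t\Phi+\alpha_t\Phi+\tfrac12|\nabla\Phi|^2+\sum_kw_{t,k}\,\delta_\rho F_k(\rho_t)=0 .$$
The weights $w_t$ minimize $\int|\sum_kw_k\nabla\delta_\rho F_k(\rho_t)|^2d\rho_t$ over the simplex. Progress is measured by the merit function $\mathcal M(\rho)=\sup_q\min_k\{F_k(\rho)-F_k(q)\}$.

We work on $\mathbb R$ with
$$f_k(x)=f(x)-\mu_kx,\qquad \mu_k\in[-1,1],\qquad I=[\min_k\mu_k,\max_k\mu_k].$$
Write $u=\partial_x\Phi$, $\ell=\log\rho$ and $\mu(t)=\sum_kw_{t,k}\mu_k$. The flow becomes
$$\partial_t\rho+\partial_x(\rho u)=0,\qquad \partial_tu+u\,\partial_xu+\alpha_tu+\partial_x\ell+f'-\mu(t)=0. \tag{1}$$
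Since $\int\partial_x\ell\,d\rho=0$ when the Fisher information is finite, the weight rule reads
$$\mu(t)=\operatorname{proj}_I\int f'\,d\rho_t . \tag{2}$$
We take (2) as the definition, so finite Fisher information is not required.

**Definition 2.1.** A *global classical solution* is a pair $\rho,u\in C^1([0,\infty)\times\mathbb R)$ satisfying (1)–(2) for $t>0$, such that $u(0,\cdot)=0$ and every $\rho_t$ is a positive probability density.

### 2.2 Characteristics

A *$\pm$ characteristic* is a solution of $\dot x=u\pm1$. Along it, $R_\pm=\ell\pm u$ satisfies
$$\dot R_\pm=\mp\big(f'-\mu(t)+\alpha_tu\big),\qquad u=\tfrac12(R_+-R_-). \tag{3}$$
In a classical solution, distinct characteristics of the same family never meet.

## 3. Rigidity of the A-MWGraD Flow

In this section, we state the main theorem and reduce it to four lemmas.

### 3.1 Global Solutions Are Stationary

**Assumption 3.1.** The function $f\in C^3(\mathbb R)$ is convex, $f'''$ is bounded, $f''(x)\le Ce^{-c|x|}$ for some $c,C>0$, and $f(x)-|x|\to0$ as $|x|\to\infty$.

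**Remarks.**

- For a single target, the last condition is only a normalization. It is reached by rescaling $t$ and $x$ by a common factor, translating $x$, and splitting off an affine term. The logistic and hyperbolic secant distributions are examples.
- For $|\mu|<1$, let $\pi_\mu\propto e^{-f(x)+\mu x}$. The mean of $\pi_\mu$ increases from $-\infty$ to $\infty$. Hence each $\rho\in\mathcal P_2$ has the same mean as exactly one $\pi_\mu$, whose parameter we denote by $\bar\mu(\rho)$.
- For every $k$, we have $F_k(\rho)-F_k(\pi_{\bar\mu(\rho)})=\mathrm{KL}(\rho\|\pi_{\bar\mu(\rho)})$. If $\bar\mu(\rho)\in I$, then $\pi_{\bar\mu(\rho)}$ minimizes a convex combination of the $F_k$, so this divergence equals $\mathcal M(\rho)$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Let $(\rho,u)$ be a global classical solution whose initial density $\rho_0\in\mathcal P_2$ is bounded. Assume one of the following.*

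*(i) All $\mu_k$ equal the same number $\mu_*\in(-1,1)$.*

*(ii) $f(0)\le1/3$ and $I=[-1,1]$. Set $\mu_*=\bar\mu(\rho_0)$.*

*(iii) $f(0)\le1/3$, $\mu_*:=\bar\mu(\rho_0)\in I$, and $2\mathcal M(\rho_0)<\operatorname{dist}(\mu_*,\partial I)^2$.*

*Then $u\equiv0$ and $\rho_t=\pi_{\mu_*}$ for all $t\ge0$.*

Case (i) is the single-objective flow of Wang and Li (2022). In cases (ii) and (iii) the weights adapt to the solution, and in case (iii) all targets may be normalizable. Some restriction on the tails is necessary, since Gaussian targets admit nonstationary global solutions.

**Corollary 3.3.** *Let*
$$f_1(x)=\tfrac13\log(1+e^{6x}),\qquad f_2(x)=\tfrac13\log(1+e^{-6x}).$$
*Then $F_1,F_2$ are geodesically convex and satisfy Assumption 3.2 of Nguyen et al. (2026). A bounded positive density $\rho_0\in\mathcal P_2$ generates a global classical solution of the A-MWGraD flow if and only if it is Pareto optimal.*

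*Proof.* Here $f=\frac13\log(2\cosh3x)$, $f(0)=\frac13\log2$ and $I=[-1,1]$. Convexity of the potentials gives geodesic convexity.

By the remarks, the Pareto and weak Pareto sets both equal $\{\pi_\mu:|\mu|<1\}$, and every distribution is dominated by one of its members. Up to a constant, $\frac12(F_1+F_2)(\pi_\mu)$ equals $\mathrm{KL}(\pi_\mu\|\pi_0)$, which diverges as $|\mu|\to1$. Thus the Pareto points in any level set form a $\mathcal W_2$-bounded set. This verifies the cited assumption.

Each $\pi_\mu$ is a stationary solution, and Theorem 3.2(ii) gives the converse. ∎

### 3.2 Energy Analysis of the A-MWGraD Flow

Fix a solution as in Theorem 3.2, and set
$$\pi=\pi_{\mu_*},\quad V=f-\mu_*x,\quad h=\log(\rho/\pi),\quad \nu(t)=\mu(t)-\mu_* .$$
The relative energy is
$$E(t)=\int\eta\,dx,\qquad \eta=\tfrac12\rho u^2+\rho h-\rho+\pi\ge0 .$$
Let $X(t,\cdot)$ be the increasing map transporting $\pi$ to $\rho_t$, and let $\xi(t,y)=X(t,y)-y$. We write $\dot\xi=\partial_t\xi$ and $\xi'=\partial_y\xi$.

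Constants $C$ may depend on the solution and on the indices $N,j$ below. Exponents $c,\gamma>0$ do not depend on $N$ or $j$. The symbol $O(t^{-\infty})$ means $O(t^{-M})$ for every $M$.

**Lemma 3.4 (A priori bounds).** *Every characteristic extends back to $t=0$, and*
$$\ell+|u|\le\log\|\rho_0\|_\infty+3t,\qquad \int(x^2+u^4+\ell^2)\,d\rho_t\le C(1+t)^C .$$

**Lemma 3.5 (Polynomial dissipation).** *In case (i), $\nu\equiv0$. In cases (ii) and (iii), $\int\xi\,d\pi\equiv0$. In all cases $E$ is non-increasing, $t^{2\alpha}E(t)$ is non-decreasing, and for $t\ge1$,*
$$E(t)\le Ct^{-2},\qquad |\nu(t)|\le Ct^{-1},\qquad \|\xi(t)\|_{L^2(\pi)}\le C .$$

**Lemma 3.6 (Flatness in the tails).** *There is $\gamma\in(0,\frac12)$ such that, for every $N$ and all sufficiently large $t$,*
$$|\xi|+|\dot\xi|+|\xi'|\le Ct^{-\gamma}\qquad\text{for }|y|\le\log^Nt .$$

**Lemma 3.7 (Rapid decay).** $E(t)=O(t^{-\infty})$.

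*Sketch of Proof.* (See Appendices A–E for details.) Lemma 3.4 is an invariant-region estimate, and Lemma 3.5 uses the Lyapunov functional of Su et al. (2016).

The energy controls the solution only where $\pi$ is not too small. Lemma 3.6 reaches much further by using characteristics as coordinates, an idea going back to Riemann. In an exponential tail, time as a function of these coordinates nearly solves a linear telegraph equation. It is also monotone, because characteristics do not cross.

Lemma 3.7 uses the classical amplification of sound in a stratified atmosphere. Oscillations grow exponentially towards the tails, so flatness up to $|y|=\log^Nt$ makes them negligible near the origin. Slow motion is excluded by a spectral gap, and very high frequencies by a multiplier in the style of Morawetz (1968).

*Proof of Theorem 3.2.* By Lemmas 3.5 and 3.7, $t^{2\alpha}E(t)$ is nonnegative, non-decreasing, and tends to zero. It therefore vanishes for all $t>0$. Hence $\rho_t=\pi$ and $u=0$, also at $t=0$ by continuity. ∎

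## 4. Conclusions

We showed that the Gaussian existence theorem for A-MWGraD does not extend to general smooth convex objectives, even for specially chosen initializations. In our examples, a nontrivial continuous-time guarantee requires a weaker notion of solution or a different dynamics.

The result has four limitations: (i) it is one-dimensional and concerns exponential tails; (ii) for distinct normalizable targets it covers only the region in Theorem 3.2(iii); (iii) it does not bound the lifespan; and (iv) it does not rule out accelerated rates for weak solutions or particle schemes.

## A. Detailed Proof of Lemma 3.4

The hypotheses are preserved by the reflection $(x,u,\mu)\mapsto(-x,-u,-\mu)$. Throughout the appendices, we use it to exchange the two tails and the two families of characteristics.

**Pointwise bound.** Let $\mathcal D$ be the set of points with $t>0$ from which both backward characteristics reach $t=0$. It is open and nonempty. The two characteristics from a point of $\mathcal D$ enclose a compact triangle, which no backward characteristic can leave through its sides.

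Suppose that $\max(R_+,R_-)-3t$ attains its maximum over this triangle at a positive time, say at a point where $R_+\ge R_-$. There $u\ge0$ and $|f'-\mu|\le2$, so (3) gives $\frac d{dt}(R_+-3t)\le-1$. This contradicts maximality. Hence, on the triangle,
$$\max(R_+,R_-)\le\log\|\rho_0\|_\infty+3t. \tag{4}$$

We next show that $\mathcal D$ is closed in $\{t>0\}$. Let $x_-(s)$ be the backward $-$ characteristic from $(t,x)\in\mathcal D$. Set $\psi(s)=x_-(s)+s$, and let $s_0$ maximize $\psi$ on $[0,t]$. Since $\dot\psi=u$ and $\alpha_s$ decreases, integration by parts gives
$$\int_{s_0}^t\alpha_su\,ds\le\alpha_t\big(\psi(t)-\psi(s_0)\big).$$
This also holds for $s_0=0$, because $\psi(s)-\psi(0)=O(s^2)$. By (3) and (4),
$$\max\psi\le x+t+\alpha_t^{-1}\big(\log\|\rho_0\|_\infty+5t-R_-(t,x)\big).$$
The left side of the triangle satisfies the reflected bound. The triangles are therefore bounded locally uniformly in their apex. By Arzelà–Ascoli, $\mathcal D$ is closed, so $\mathcal D=\{t>0\}$.

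**Moments.** Write $\langle x\rangle=(1+x^2)^{1/2}$. By (4), $\rho\le Ce^{3t-|u|}$. Distinguishing whether $|u|\le3t+\langle x\rangle^{1/(2k)}$ gives, for $1\le k\le4$,
$$\rho|u|^k\le C(1+t)^k\big(\langle x\rangle^{1/2}\rho+\langle x\rangle^{-10}\big). \tag{5}$$
Test the continuity equation against $\langle x\rangle^p\zeta(x/n)$, where $\zeta$ is a standard cutoff. The derivative of this function is at most $C\langle x\rangle^{p-1}$ in absolute value. By (5), a polynomial bound on the moment of order $p-\frac12$ yields one on the moment of order $p$. Take $p=\frac12,1,\frac32,2$ in turn.

The bound for $u^4$ follows from (5). The bound for $\ell^2$ follows from
$$\rho\ell^2\le C\big(x^2+(1+t)^2\big)\rho+Ce^{-|x|/2}.\qquad∎$$

All densities and fluxes below are consequently integrable in $x$, locally uniformly in $t$. The same cutoffs justify integrating their balance laws over the line or a half-line. In particular, the distribution function $m(t,x)=\int_{-\infty}^x\rho_t$ satisfies $\partial_tm=-\rho u$. It follows that
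$$\dot\xi=u(t,X),\qquad 1+\xi'=\pi(y)/\rho(t,X), \tag{6}$$
so $\xi$ is $C^2$.

## B. Detailed Proof of Lemma 3.5

Equation (1) gives
$$\partial_t(\rho u)+\partial_x(\rho u^2+\rho-\pi)=-V'(\rho-\pi)-\alpha_t\rho u+\nu\rho, \tag{7}$$
$$\partial_t\eta+\partial_x\big(\rho u(\tfrac12u^2+h)\big)=-\alpha_t\rho u^2+\nu\rho u. \tag{8}$$
Let $p=\int u\,d\rho_t$, $\mathcal K=\frac12\int u^2d\rho_t$ and $g=\int f'd\rho_t$. Then
$$\dot p+\alpha_tp=\mu-g,\qquad \dot E=-2\alpha_t\mathcal K+\nu p .$$

**The weights.** In case (i), $\nu=0$. In the other cases, $p=0$ as long as $g$ stays in $I$, because $t^\alpha p$ is then constant. This settles case (ii).

Since $\int f'd\pi=\mu_*$, Pinsker's inequality gives $|g-\mu_*|\le\sqrt{2E}$. In case (iii), $E\le E(0)=\mathcal M(\rho_0)$ as long as $g$ stays in $I$. By continuity, $g$ never reaches $\partial I$.

Thus the mean is conserved in cases (ii) and (iii), and
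$$\int\xi\,d\pi=0,\qquad \nu=\int\big(V'(y+\xi)-V'(y)\big)\,d\pi . \tag{9}$$
In all cases, $|\nu|\le\sqrt{2E}$ and $\dot E=-2\alpha_t\mathcal K$. Since $0\le\mathcal K\le E$, both monotonicity statements follow.

**The upper bound.** Let $Y(t,\cdot)$ be the inverse of $X(t,\cdot)$, and let $d=x-Y$. Then
$$\partial_t(\rho ud)+\partial_x\big((\rho u^2+\rho)d\big)=\rho\big(u^2+1-\partial_xY-dV'-\alpha_tud+\nu d\big).$$
By convexity of $V$,
$$1-\partial_xY\le-\log\partial_xY=-h+V(x)-V(Y)\le-h+dV'(x).$$
Set $D=\frac12\|\xi\|^2_{L^2(\pi)}$ and $H=\mathrm{KL}(\rho_t\|\pi)$. Since $\nu\int\xi\,d\pi=0$, we obtain $\ddot D+\alpha_t\dot D\le2\mathcal K-H$ in the integrated sense. Therefore
$$\mathcal L=t^2E+2t\dot D+2(\alpha-1)D=t^2H+\tfrac12\|t\dot\xi+2\xi\|^2_{L^2(\pi)}+2(\alpha-3)D$$
satisfies $\dot{\mathcal L}\le2t(3-\alpha)\mathcal K\le0$.

Hence $t^2H$ and $\|t\dot\xi+2\xi\|_{L^2(\pi)}$ are bounded. The identity $\partial_t(t^2\xi)=t(t\dot\xi+2\xi)$ then bounds $\|\xi\|_{L^2(\pi)}$, and so also $t^2\mathcal K$. ∎

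## C. An Auxiliary Lemma for Exponential Tails

Set $\kappa=1-\mu_*\in(0,2)$. For $x\ge0$, we have $V'(x)=\kappa+O(e^{-cx})$ and $\pi(x)\asymp e^{-\kappa x}$. We apply the next lemma twice, each time after a Fourier transform with frequency $\omega$.

**Lemma C.1.** *Let $r$ be sufficiently large and $L\ge2r$. Suppose that $v,P:[0,L]\to\mathbb C$ satisfy*
$$v'=P-g_1,\qquad P'=\kappa P-\omega^2v+g_0,$$
*where $\omega\in\mathbb R$. Set*
$$\Gamma=\int_0^L(|g_0|+|g_1|)+e^{-L/(4r)}\big(|v(L)|+|P(L)|\big).$$
*Then the following bounds hold on $[0,r]$.*

*(a) If $\omega^2\ge1/r$, then $|v|+|P|\le CL\langle\omega\rangle^2\Gamma$.*

*(b) If $\omega^2\le1/r$, then $|v|\le C|v(0)|+CL\Gamma$.*

*Proof.* Let $\lambda_\pm=\kappa/2\pm\sqrt{\kappa^2/4-\omega^2}$ and $A=P-\lambda_-v$. Then
$$A'=\lambda_+A+g_0+\lambda_-g_1,\qquad v'=\lambda_-v+A-g_1 .$$
Since $\operatorname{Re}\lambda_+\ge\kappa/2$, integrating the first equation from $L$ gives
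$$|A(z)|\le e^{-\kappa(L-z)/2}|A(L)|+C\langle\omega\rangle\int_0^L(|g_0|+|g_1|).$$
In case (a), $\operatorname{Re}\lambda_-\ge\min(\kappa/2,\omega^2/\kappa)\ge1/(2r)$. Integrate the second equation from $L$, and use $P=A+\lambda_-v$. In case (b), $0\le\lambda_-\le2/(\kappa r)$, and we integrate it from $0$. ∎

## D. Detailed Proof of Lemma 3.6

**Step 1: pointwise control near the origin.** We claim that, for large $t$,
$$|u|+|h|\le Ct^{-1/4}\qquad\text{if }|x|\le\tfrac18\log t. \tag{10}$$
Let $q=\eta+\rho-\pi+\rho u$. Adding (7), (8) and the continuity equation gives
$$\partial_tq+\partial_x\big((u+1)q-\eta\big)=\mathcal S,$$
where $\mathcal S$ is the sum of the right sides of (7) and (8). By Lemma 3.5, Pinsker and Cauchy–Schwarz, $\|q\|_{L^1}+\|\mathcal S\|_{L^1}\le C/t$.

Along a $+$ characteristic, the derivative of $\int_{-\infty}^xq$ is therefore $\eta+O(1/t)$. On any piece of such a curve within $[t,t+1]$, this gives
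$$\int\eta\,ds\le C/t. \tag{11}$$

Follow the $+$ characteristic $x(s)$ from a point $(t,x)$ as in (10), for time $\epsilon=t^{-1/4}$. Here $\pi(x)\ge C^{-1}t^{-1/4}$. Along the curve,
$$0\le\dot m=\rho\le\eta+2\pi .$$
Moreover, $m$ differs from the distribution function of $\pi$ by $O(1/t)$. As long as $|x(s)-x|\le1$, (11) thus yields
$$|x(s)-x|\le C\epsilon+\frac{C}{t\,\pi(x)}\le C\epsilon .$$
So the curve exists for the whole time $\epsilon$.

By (11), it contains a point where $\eta/\pi\le Ct^{-1/2}$, and there $|u|+|h|\le C\epsilon$. Integration by parts gives $\int\alpha_su\,ds=\int\alpha_s\,d(x(s)-s)=O(\epsilon)$. By (3), $R_+$ varies by $O(\epsilon)$ along the curve, and so does $\log\pi$. Hence $h+u=O(\epsilon)$ at $(t,x)$. Reflection gives the same bound for $h-u$, proving (10).

**Step 2: characteristic coordinates.** Fix $N\ge2$ and a large $T$, and set
$$x_0=\tfrac1{16}\log T,\qquad r=\log^NT,\qquad L=r\log^2T .$$
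For $t\in[T/2,2T]$, (10) shows that $+$ characteristics cross $x=x_0$ only to the right, and $-$ characteristics only to the left.

Take $T/2\le a\le b\le2T$. The backward $-$ characteristic from $(b,x_0)$ exists by Lemma 3.4. The forward $+$ characteristic from $(a,x_0)$ is trapped between it and the line $x=x_0$ until they meet. They therefore meet at a time $t\in[a,b]$, and both arcs lie in $x\ge x_0$.

Their relative speed at an intersection is $2$, so the meeting point is unique and is a $C^1$ function of $(a,b)$. Since characteristics of one family do not cross, $\partial_at\ge0$ and $\partial_bt\ge0$. Also,
$$\partial_bm=\rho\,\partial_bt,\qquad \partial_am=-\rho\,\partial_at .$$
Put $\sigma=(a+b)/2$, $z=(b-a)/2$ and $\tau=t-\sigma$. Then
$$|\tau|\le z,\qquad |\partial_zt|\le\partial_\sigma t,\qquad \partial_z(\rho\,\partial_zt)=\partial_\sigma(\rho\,\partial_\sigma t), \tag{12}$$
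where the last identity holds in distributions.

Restrict to $z\le L$. Integrating (3) along the two arcs gives $\sup|u|\le CL+C(L/T)\sup|u|$, so $|u|\le CL$. Inserting this bound and (10) back into (3), we find
$$\ell=\log\pi(x_0)-\kappa z+O(\delta),\qquad u=-\kappa\tau+O(\delta), \tag{13}$$
where $\delta=T^{-c}$ for a fixed $c\in(0,\frac14]$.

**Step 3: the telegraph equation.** Let $\beta=\rho e^{\kappa z}/\pi(x_0)=1+O(\delta)$, and define
$$e_1=(\beta-1)\partial_zt,\qquad e_2=(\beta-1)\partial_\sigma t .$$
By (12),
$$(\partial_z-\kappa)(\partial_z\tau+e_1)=\partial_\sigma(\partial_\sigma\tau+e_2),\qquad \tau|_{z=0}=0 .$$
Fix $\sigma_0\in[3T/4,3T/2]$. Let $\chi(\sigma)$ be a standard cutoff of width $\Lambda=\delta^{-2/3}$ centered at $\sigma_0$. Taking Fourier transforms in $\sigma$, the functions
$$v=\widehat{\chi\tau},\qquad g_1=\widehat{\chi e_1},\qquad P=\partial_zv+g_1$$
satisfy the system of Lemma C.1. Here $g_0$ is the transform of
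$$\partial_\sigma(\chi e_2-2\chi'\tau)+\chi''\tau-\chi'e_2 .$$

By (12), $\int_{\operatorname{supp}\chi}|\partial_\sigma t|\,d\sigma\le C(\Lambda+L)$. For each $z$, we therefore have
$$\|e_1\|_{L^1(\operatorname{supp}\chi)}+\|e_2\|_{L^1(\operatorname{supp}\chi)}+\|\chi'\tau\|_{L^2}+\|\chi''\tau\|_{L^2}\le CL\delta^{1/3}.$$
It follows that $\int\langle\omega\rangle^{-3}(|g_0|+|g_1|)\,d\omega\le CL\delta^{1/3}$. The values of $v$ and $P$ at $z=L$ are at most $CL\Lambda$, while $e^{-L/(4r)}=O(T^{-\infty})$. Since $v$ vanishes at $z=0$, Lemma C.1 gives
$$\int\langle\omega\rangle^{-5}|v(\omega,z)|\,d\omega\le CL^3\delta^{1/3}\qquad(z\le r).$$

Thus the average of $\tau(\cdot,z)$ against a standard mollifier of width $\epsilon$ near $\sigma_0$ is $O(\epsilon^{-5}L^3\delta^{1/3})$. Use one mollifier on each side of $\sigma_0$. Since $\sigma+\tau$ is non-decreasing in $\sigma$, the choice $\epsilon=\delta^{1/20}$ gives
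$$|\tau(\sigma_0,z)|\le\epsilon+C\epsilon^{-5}L^3\delta^{1/3}\le C\delta^{1/20}.$$

**Step 4: return to the original variables.** By (13), $|u|\le C\delta^{1/20}$ for $z\le r$. Integrating $\dot x=1+u$ gives $x-x_0=z+O(r\delta^{1/20})$, and then $h=O(r\delta^{1/20})$.

For $|\sigma-T|\le1$, the continuous map $(\sigma,z)\mapsto(t,x-x_0)$ moves points by $o(1)$. By Brouwer's theorem, its image contains every $(T,s)$ with $1\le s\le r-1$. Combine this with (10) and reflection. We obtain $\gamma\in(0,\frac12)$ such that, for every $N$ and large $t$,
$$|u|+|h|\le Ct^{-\gamma}\qquad\text{for }|x|\le\log^Nt. \tag{14}$$

It remains to control the mass beyond this region. Let $N\ge2$, $r(t)=\log^Nt$ and $M(t)=\rho_t((r(t),\infty))$. By (14),
$$|\dot M|=\rho\,|u-\dot r|\le Ce^{-\kappa r(t)} .$$
Pinsker's inequality gives $M(t)\to0$. Integrating from infinity yields $M(t)\le Ce^{-\kappa r(t)/2}$. Together with (14), this shows
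$$\rho_t((x,\infty))=(1+O(t^{-\gamma}))\,\pi((x,\infty))\qquad(0\le x\le r(t)/4).$$
The derivative of $-\log\pi((x,\infty))$ is bounded below by a positive constant on $[-1,\infty)$. Using reflection as well, we get $|\xi|\le Ct^{-\gamma}$ for $|y|\le r(t)/5$. The bounds on $\dot\xi$ and $\xi'$ follow from (6) and (14). Since $N$ is arbitrary, the lemma follows. ∎

## E. Detailed Proof of Lemma 3.7

Set $S=\xi'/(1+\xi')$. By (1) and (6),
$$\ddot\xi+\alpha_t\dot\xi=(\partial_y-V')S-\big(V'(y+\xi)-V'(y)\big)+\nu . \tag{15}$$
For $j\ge1$ and large $T$, define
$$Q_j=\{|t-T|\le j\sqrt T,\ |y|\le\log^{2j}T\},$$
$$A_j=\|\xi\|_{L^2(Q_j)},\qquad B_j=\|(\xi,\dot\xi,\xi')\|_{L^2(Q_j)} .$$
For fixed $j$, write $r=\log^{2j}T$ and $L=r\log^2T$. Let $\chi(t)\in[0,1]$ equal one on the time interval of $Q_j$ and be supported in that of $Q_{j+1}$, with $|\dot\chi|+|\ddot\chi|\le CT^{-1/2}$.

**Step 1: the displacement is small compared with its derivatives.** We claim that
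$$A_j\le CT^{-c}B_{j+1}+O(T^{-\infty}). \tag{16}$$
Take Fourier transforms in $t$, and set $v=\widehat{\chi\xi}$, $P=\widehat{\chi S}$ and $n=\widehat{\chi\nu}$. All three are bounded by $T$ for $|y|\le L$. Equation (15) becomes
$$v'=P-g_1,\qquad P'=V'P+(V''-\omega^2)v-n+g_0 . \tag{17}$$
The terms $g_0,g_1$ collect the damping, the derivatives of $\chi$, and the quadratic remainders. By Lemma 3.6, the function
$$G_0(\omega)=\|g_0\|_{L^2(-L,L)}+\|g_1\|_{L^2(-L,L)}$$
satisfies $\|G_0\|_{L^2(d\omega)}\le CT^{-\gamma}B_{j+1}$.

In case (i), $n=0$. In cases (ii) and (iii), Lemma 3.5 and Cauchy–Schwarz give
$$\int_{-s}^sv\,d\pi=O(T^{-\infty})\qquad(r\le s\le L). \tag{18}$$

Let $y_0=\frac\gamma2\log T$. With $c$ as in Assumption 3.1, set
$$G(\omega)=e^{y_0}G_0(\omega)+e^{-cy_0}\|(v,P)\|_{L^2(-L,L)} .$$
Then $\|G\|_{L^2(d\omega)}\le CT^{-c_1}B_{j+1}$ for some $c_1>0$ independent of $j$. For $|\omega|\le T$, let $\mathcal E$ denote any quantity bounded by $CL^3\langle\omega\rangle^3G(\omega)+O(T^{-\infty})$. We show that
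$$\sup_{|y|\le r}|v|\le\mathcal E. \tag{19}$$

*Low frequencies: $\omega^2\le1/r$.* Hardy's inequality on each exponential tail gives
$$\int_{-L}^L|v-v(0)|^2d\pi\le C\int_{-L}^L|v'|^2d\pi .$$
Since $V''$ is nonnegative, bounded and not identically zero, it follows that
$$\int_{-L}^L|v|^2d\pi\le C\int_{-L}^L\big(|v'|^2+V''|v|^2\big)\,d\pi .$$
Multiply the second equation of (17) by $\bar v\pi$ and integrate over $[-L,L]$. The boundary terms and the term containing $n$ are $O(T^{-\infty})$. The term containing $\omega^2$ is absorbed because $r\to\infty$. Hence
$$\Big(\int_{-L}^L(|v|^2+|v'|^2)\,d\pi\Big)^{1/2}\le CG_0+O(T^{-\infty}).$$
Integrating the same equation against $\pi$ gives this bound for $|n|$ as well.

Since $\pi(y)\ge C^{-1}e^{-2|y|}$, we get $|v|\le CG+O(T^{-\infty})$ on $[-y_0,y_0]$. On $[y_0,L]$, apply Lemma C.1(b), including $(V'-\kappa)P+V''v-n$ in the forcing. The left tail is symmetric, so (19) holds.

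*Remaining frequencies: $1/r\le\omega^2\le T^2$.* Put $\tilde v=v+n/\omega^2$. Then
$$\tilde v'=P-g_1,\qquad P'=V'P+V''v-\omega^2\tilde v+g_0 .$$
Apply Lemma C.1(a), including $(V'-\kappa)P+V''v$ in the forcing. It gives
$$|\tilde v|+|P|\le CL^{3/2}\langle\omega\rangle^2G+O(T^{-\infty})\qquad(y_0\le|y|\le r).$$
On $[0,y_0]$, the function $Z=(|P|^2+\omega^2|\tilde v|^2)^{1/2}$ satisfies, almost everywhere,
$$-Z'\le(1-f')Z+f''|v|+|g_0|+|\omega||g_1| .$$
Here we used $\max(-V',0)\le1-f'$. Assumption 3.1 gives
$$\int_0^\infty(1-f')\,ds=\int_0^\infty sf''(s)\,ds=f(0).$$
Integrate inward from $y_0$, first for $Z$ and then for $\tilde v$. We obtain
$$|\tilde v(y)|\le\mathcal E+e^{f(0)}\int_y^{y_0}sf''(s)\,|v(s)|\,ds\qquad(0\le y\le y_0), \tag{20}$$
and the reflected bound for $y\le0$.

In case (i), $\tilde v=v$, and Grönwall's inequality gives (19).

In cases (ii) and (iii), (18) says that $n/\omega^2$ is the $\pi$-average of $\tilde v$ over $[-r,r]$, up to $O(T^{-\infty})$. Taking suprema over $[-r,r]$ and using (20),
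$$\sup|v|\le2\sup|\tilde v|+O(T^{-\infty})\le\mathcal E+2f(0)e^{f(0)}\sup|v| .$$
Since $2f(0)e^{f(0)}\le\frac23e^{1/3}<1$, (19) follows again.

Finally, use (19) for $|\omega|\le\Omega$, and the bound on $\partial_t(\chi\xi)$ for $|\omega|>\Omega$. By Plancherel's theorem,
$$A_j\le C\big(L^4\Omega^3T^{-c_1}+\Omega^{-1}\big)B_{j+1}+O(T^{-\infty}).$$
Taking $\Omega=T^{c_1/5}$ proves (16).

**Step 2: the derivatives are controlled by the displacement.** We claim that
$$B_j^2\le\mathcal R:=CLA_{j+1}B_{j+1}+CT^{-\gamma}B_{j+1}^2+O(T^{-\infty}). \tag{21}$$
By (9), or trivially in case (i), $|\nu(t)|\le C\|\xi(t)\|_{L^2(-L,L)}+O(T^{-\infty})$. Thus (15) has the form
$$\ddot\xi=\partial_yS-V'S+\mathcal F,\qquad \|\mathcal F\|_{L^2(Q_{j+1})}\le CLA_{j+1}+CT^{-1}B_{j+1}+O(T^{-\infty}).$$
Let $\vartheta(y)=\operatorname{sech}(y/r)$, and let $\theta$ solve $\theta'+V'\theta=\vartheta$ with $\theta(0)=0$. The formula
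$$\theta(y)=\int_0^ye^{V(s)-V(y)}\vartheta(s)\,ds$$
and the equation show that $|\theta|+|\theta'|+|\theta''|\le C\vartheta$ for large $r$. All boundary terms at $|y|=L$ below are therefore $O(T^{-\infty})$.

Multiply the equation by $\chi(\theta\xi'+\frac12\theta'\xi)$ and integrate over $Q_{j+1}$. The two terms in $\dot\xi^2$ cancel. Also,
$$\xi'\,\partial_yS=\partial_yW,\qquad W=\log(1+\xi')-S=\tfrac12\xi'^2+O(|\xi'|^3).$$
Every term containing $\dot\chi$, $\mathcal F$ or an undifferentiated $\xi$ is $O(\mathcal R)$. What remains is
$$\iint\chi\big(\theta'W+\tfrac12\theta'\xi'S+\theta V'\xi'S\big)=O(\mathcal R).$$
By Lemma 3.6, the cubic remainders are $O(\mathcal R)$ too. Since $\theta'+V'\theta=\vartheta$, we get $\iint\chi\vartheta\,\xi'^2=O(\mathcal R)$.

Multiplying instead by $\chi\vartheta\xi$ gives
$$\iint\chi\vartheta\,\dot\xi^2=\iint\chi\vartheta\,\xi'S+O(\mathcal R)=O(\mathcal R).$$
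As $\chi\vartheta\ge\frac12$ on $Q_j$, this proves (21).

**Step 3: iteration.** Combining (16) and (21) gives
$$B_j^2\le CT^{-c}B_{j+2}^2+O(T^{-\infty}),$$
with $c>0$ independent of $j$. By Lemma 3.6, $B_j\le T$ for each fixed $j$ and large $T$. Iterating any fixed number of times shows that $B_1=O(T^{-\infty})$.

For $|t-T|\le\sqrt T$, let $J_t=X(t,[-\log^2T,\log^2T])$. By (6),
$$h(t,X)=V(y+\xi)-V(y)-\log(1+\xi').$$
On $J_t$ we therefore have $\eta\le C\rho\,(\xi^2+\dot\xi^2+\xi'^2)$.

The complement of $J_t$ has mass $O(T^{-\infty})$ under both $\rho_t$ and $\pi$. By Lemma 3.4 and Cauchy–Schwarz, it carries energy $O(T^{-\infty})$. Since $E$ is non-increasing,
$$2\sqrt T\,E(T+\sqrt T)\le\int_{T-\sqrt T}^{T+\sqrt T}E(t)\,dt\le CB_1^2+O(T^{-\infty})=O(T^{-\infty}).\qquad∎$$
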